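# Tight Bounds for Identity-Testing With and Without Approximate Tensorization of Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate conditional samples can make high-dimensional identity-testing tractable. Gay, He, Kocurek, and O'Donnell [GHKO25] showed this for $\eta$-balanced mixtures of $k$ distributions on $\Sigma^n$ that each satisfy approximate tensorization of entropy (ATE) with constant $c^*$. We improve their theorem and prove matching lower bounds. For testing at KL-divergence $\epsilon$, we show:

1. The logarithmic overhead in their bound can be reduced to a single logarithm, and the dependence on the smallest mixing weight can be removed.
2. Every $\eta$-balanced distribution can be tested with $O\big(\frac{n^2}{\eta\epsilon}\log\frac{|\Sigma|}{\epsilon}\big)$ queries. Thus the complexity eventually stops growing with $k$ and $c^*$.
3. For binary alphabets and inverse-polynomial $\epsilon$ and $\eta$, the query complexity is $\frac1\epsilon\min\{c^*n+\sqrt k,\ n^2/\eta\}$ up to powers of $\log n$, for all $k$ and $c^*$. In a wide range of parameters we determine it up to a constant factor, and the remaining logarithms are necessary.

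## 1 Introduction

### 1.1 Approximate Tensorization of Entropy

Fix an alphabet $\Sigma$ of size $d\ge2$. For a distribution $\mu$ on $\Sigma^n$, let $\mu_{x,i}$ be the law of coordinate $i$ given that all other coordinates agree with $x$. For $f\ge0$, put $\mathrm{Ent}_\mu[f]=\mathbb E_\mu[f\log f]-\mathbb E_\mu[f]\log\mathbb E_\mu[f]$. Logarithms are natural.

**Definition 1.** Let
$$\mathcal L_\mu[f]=\sum_{i=1}^n\mathbb E_{x\sim\mu}\Big[\mathrm{Ent}_{v\sim\mu_{x,i}}\big[f(x_1,\dots,x_{i-1},v,x_{i+1},\dots,x_n)\big]\Big].$$
For $c^*\ge1$, we call $\mu$ *$c^*$-ATE* if $\mathrm{Ent}_\mu[f]\le c^*\mathcal L_\mu[f]$ for every $f\ge0$. We call $\mu$ *$\eta$-balanced* if $\mu_{x,i}(v)\ge\eta$ for all $x,i,v$.

Product distributions are $1$-ATE. If $\mu$ is $\eta$-balanced, then $\eta\le1/d$, and revealing the coordinates one at a time gives $\mu(x)\ge\eta^n$.

**Identity-Testing.** A *tester* knows $\mu$ and has two oracles for an unknown distribution $\pi$. The General Oracle returns a sample from $\pi$. The Coordinate Oracle takes $(x,i)$ and returns a sample from $\pi_{x,i}$; it may answer arbitrarily if the conditioning event has probability zero. With probability at least $2/3$, the tester must accept if $\pi=\mu$ and reject if $\mathrm{KL}(\pi\|\mu)\ge\epsilon$.

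Blanca, Chen, Štefankovič, and Vigoda [BCŠV23] introduced this model and gave a tester for balanced ATE distributions. The best bound we know of is the following extension to mixtures.

**Theorem 2** ([GHKO25], Theorem 5). *Suppose $\mu=\sum_{a=1}^k\rho(a)\mu_a$ is $\eta$-balanced and every $\mu_a$ is $c^*$-ATE. Put $\rho^*=\min_a\rho(a)$. Then $\mu$ has a tester whose number of oracle calls is*
$$O\left(\frac{c^*n}{\epsilon}\sqrt d\,\log^2\Big(\frac{c^*n}{\epsilon}\Big)\log\frac1\eta\,\log\log\frac1\eta+\frac{\sqrt k\log(1/\rho^*)}{\epsilon}\right).$$

The known lower bound is $\Omega(n/\epsilon)$, for the uniform distribution [BCŠV23]. It leaves open how the complexity depends on $c^*$, $k$, $\eta$, and $\rho^*$.

### 1.2 The Complexity of Testing Mixtures and Our Results

We first sharpen Theorem 2 under the same hypotheses.

**Theorem 3.** *Let $\mu$ be as in Theorem 2 and let $0<\epsilon\le n$. Then $\mu$ has a tester whose number of oracle calls is*
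$$O\left(\frac{c^*n}{\epsilon}\Big(\sqrt d\,\log\frac{c^*nd}{\epsilon}+\log\frac1\eta\Big)+\frac{\sqrt k}{\epsilon}\right).$$

For polynomially bounded parameters, the overhead falls from $\log^3n\log\log n$ to $\log n$. Both theorems still grow with $k$ and $c^*$, which can be exponential in $n$. Our second tester depends on neither.

**Theorem 4.** *Let $0<\epsilon\le1$. Every $\eta$-balanced distribution on $\Sigma^n$ has a tester whose number of oracle calls is*
$$O\left(\frac{n^2}{\eta\epsilon}\log\frac d\epsilon\right).$$

We next show that the better of the two testers is essentially optimal. Let $Q=Q(n,k,c^*,\eta,\epsilon)$ be the least $m$ such that every $\eta$-balanced mixture of at most $k$ $c^*$-ATE distributions on $\{\pm1\}^n$ has a tester making at most $m$ calls.

**Theorem 5.** *There is an absolute constant $\epsilon_0\in(0,1/80]$ with the following property. Fix $B\ge1$, let $n$ be sufficiently large, and let $\epsilon,\eta\in[n^{-B},\epsilon_0]$. Then, with constants depending only on $B$:*

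*(a)* $Q=\Omega\big(\frac1\epsilon\min\{\sqrt k,\ \frac{n^2}\eta\log\frac1\epsilon\}\big)$.

*(b)* $Q=\Omega\big(\frac1\epsilon\min\{\frac{c^*n}{\log^2n},\ \frac{n^2}\eta\}\big)$.

*(c) If $c^*\le n^{0.9}$ and $k\ge(c^*)^3n\log^2n$, then $Q=\Omega\big(\frac{c^*n\log n}{\epsilon}\big)$.*

Theorems 3–5 together give the following.

**Corollary 6.** *In the setting of Theorem 5, for all $k$ and $c^*$, the complexity $Q$ is within a factor $O(\log^2n)$ of $\frac1\epsilon\min\{c^*n+\sqrt k,\ n^2/\eta\}$. Under the conditions of part (c),*
$$Q=\Theta\left(\frac1\epsilon\min\Big\{c^*n\log n+\sqrt k,\ \ \frac{n^2}{\eta}\log\frac1\epsilon\Big\}\right).$$

Outside the range of part (c), logarithmic gaps can remain, for example when $k=1$. Our lower bounds concern binary alphabets only.

**Remark 7.** Like the earlier testers, the tester of Theorem 3 calls the Coordinate Oracle only at pairs $(x,i)$ with $x\sim\pi$ and $i$ uniform. The tester of Theorem 4 also calls it elsewhere.

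If $\log(d/\epsilon)$ is replaced by $\log(1/(\eta\epsilon))$ in Theorem 4, the tester needs only the conditionals $\mu_{x,i}$ and approximate samples from $\mu$; see the end of its proof. Combined with the sampler of [JS93, RW99], this gives a polynomial-time tester for zero-field ferromagnetic Ising models of bounded degree at every fixed temperature.

### 1.3 Related Work in Testing

Theorem 3 keeps the decomposition of [GHKO25] into a local test and a test of posterior mixing weights, and changes how the two tests are carried out. The search over dyadic scales is Levin's work investment strategy (see [Gol17]), which [BCŠV23] also use. Our quadratic statistic is a variant of that of Acharya, Daskalakis, and Kamath [ADK15].

Theorem 4 compares a sample from $\pi$ with a reference point. Such comparisons are standard for the pairwise conditional oracle [CRS15, Nar21], which can compare distant points directly. We instead write a probability ratio as a product of single-site ratios along a path, an identity due to Brook [Bro64]. Blanca et al. proved that low-temperature antiferromagnetic Ising models have no polynomial-time tester unless $\mathrm{RP}=\mathrm{NP}$. Theorem 4 shows that this obstacle is purely computational.

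Our lower bounds use random-sign perturbations in the style of Paninski [Pan08], placed at an unknown scale. The trade-off between rare large biases and common small ones is familiar from the biased-coin problem [CK14, JHR16]. So is the use of random-walk stopping rules, which we adopt in Section 2.2. The ATE estimate for our hard instances follows the two-scale method used by Bauerschmidt and Bodineau [BB19].

## 2 Entropy and Probes

### 2.1 The Chain Rule

Put $\psi(s,t)=s\log(s/t)-s+t$. Then
$$0\le\psi(s,t)\le\frac{(s-t)^2}{t},\qquad \mathrm{KL}(p\|q)=\sum_v\psi(p(v),q(v)),\qquad \mathrm{Ent}_\mu[f]=\inf_{t>0}\mathbb E_\mu[\psi(f,t)].$$

For a finite mixture $\mu=\sum_a\rho(a)\mu_a$, define $\rho_\pi(a)=\mathbb E_{x\sim\pi}[\rho(a)\mu_a(x)/\mu(x)]$. One General Oracle call yields one sample from $\rho_\pi$. We assume all weights $\rho(a)$ are positive.

**Lemma 8** ([GHKO25]). *For any mixture $\mu=\mathbb E_{a\sim\rho}[\mu_a]$, finite or not,*
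$$\mathrm{Ent}_\mu[f]=\mathbb E_a\mathrm{Ent}_{\mu_a}[f]+\mathrm{Ent}_a\big[\mathbb E_{\mu_a}f\big],\qquad \mathbb E_a\mathcal L_{\mu_a}[f]\le\mathcal L_\mu[f].$$
*Consequently, for $\mu$ as in Theorem 2,*
$$\mathrm{KL}(\pi\|\mu)\le c^*n\,\mathbb E_{x\sim\pi,\,i\sim[n]}\big[\mathrm{KL}(\pi_{x,i}\|\mu_{x,i})\big]+\mathrm{KL}(\rho_\pi\|\rho).\tag{1}$$

*Proof.* The identity follows by expanding both sides. Next, $\mathcal L_\mu[f]=\sum_i\inf_{g_i}\mathbb E_\mu[\psi(f,g_i)]$, where $g_i$ ranges over positive functions not depending on coordinate $i$. This expression is concave in $\mu$.

For (1), take $f=\pi/\mu$. Then $\mathbb E_{\mu_a}f=\rho_\pi(a)/\rho(a)$, and homogeneity of entropy gives $\mathcal L_\mu[f]=\sum_i\mathbb E_{x\sim\pi}\mathrm{KL}(\pi_{x,i}\|\mu_{x,i})$. ∎

**Fact 9.** *A product of $c^*$-ATE distributions is $c^*$-ATE. If $q$ has minimum probability $q_*>0$, then*
$$\mathrm{Var}_q[\sqrt f]\le\mathrm{Ent}_q[f]\le O(\log(2/q_*))\,\mathrm{Var}_q[\sqrt f].$$

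The first claim follows from tensorization of entropy over the factors. The left inequality follows from Jensen's inequality, and the right one is [DS96, Theorem A.1].

### 2.2 Probes

Our testers run many small tests. To avoid a union bound over them, we measure evidence against $\pi=\mu$ by running time.

A *test* is a randomized procedure that outputs "alarm" or "quiet". A *probe* is a randomized procedure that may run forever, in which case it *diverges*. The *cost* of a procedure is its number of oracle calls plus its number of test executions. For a test $\mathcal T$, the probe $\mathrm{Persist}(\mathcal T)$ repeats $\mathcal T$ independently and halts once the quiet outcomes outnumber the alarms.

**Lemma 10.** *If $\mathcal T$ alarms with probability at most $1/3$, then the expected cost of $\mathrm{Persist}(\mathcal T)$ is at most three times that of $\mathcal T$. If $\mathcal T$ alarms with probability at least $2/3$, then $\mathrm{Persist}(\mathcal T)$ diverges with probability at least $1/2$.*

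*Proof.* Let $p$ be the alarm probability. The number of alarms minus the number of quiet outcomes is a biased random walk stopped at $-1$. For $p\le1/3$, its expected duration is $1/(1-2p)\le3$, and Wald's identity applies. For $p\ge2/3$, it reaches $-1$ with probability $(1-p)/p\le1/2$. ∎

**Lemma 11.** *Consider a finite list of probes with total expected cost at most $T$ when $\pi=\mu$. Suppose that for each $\pi$ with $\mathrm{KL}(\pi\|\mu)\ge\epsilon$, there are numbers $p_s$ with $\sum_sp_s\ge3$ such that probe $s$ diverges with probability at least $p_s$, whatever happened before it. Then $\mu$ has a tester making $O(T)$ calls.*

*Proof.* Run the probes in order. Reject as soon as the cost exceeds $10T$, and accept if all probes halt first. If $\pi=\mu$, Markov's inequality bounds the rejection probability by $0.1$. If $\mathrm{KL}(\pi\|\mu)\ge\epsilon$, the acceptance probability is at most $\prod_s(1-p_s)\le e^{-3}$. ∎

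We use two elementary tests. Both follow from Chebyshev's inequality.

**Fact 12.** *The following tests exist, each with error probability at most $0.1$.*

1. *The mean test takes $O(1+H/\tau)$ samples of a variable $Y\in[0,H]$. It is quiet if $\mathbb EY\le\tau$ and alarms if $\mathbb EY\ge2\tau$.*
2. *The bias test at level $\beta\le1$ takes $O(\beta^{-2})$ samples of a random sign. It is quiet if the mean is $0$ and alarms if the mean has absolute value at least $\beta$.*

## 3 Identity-Testing for Mixtures of ATE Distributions

This section proves Theorem 3.

**Proof Overview.** By (1), a distant $\pi$ has either wrong posterior weights or wrong conditionals. The proof of Theorem 2 reduces both cases to Hellinger testing, which multiplies the cost by $\log(1/\rho^*)$ or $\log(1/\eta)$. We instead separate moderate likelihood ratios from large ones. The moderate ratios are measured by
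$$D_R(p\|q)=\sum_{v:\ p(v)\le Rq(v)}\psi(p(v),q(v)),$$
and can be tested with an additive logarithm. A large ratio at a symbol $v$ makes $v$ reappear unusually soon. We can look for this at constant expected cost.

The test for $D_R$ is given by the next lemma, proved in Appendix A.1.

**Lemma 13.** *Let $q$ be a known, fully supported distribution on $r$ points, and let $R\ge2$ and $\theta>0$. There is a test $\mathrm{Trunc}(p,q,R,\theta)$ that uses $O(1+(\sqrt r+\log R)/\theta)$ samples from $p$ in expectation. It alarms with probability at most $1/3$ if $p=q$, and at least $2/3$ if $D_R(p\|q)\ge\theta$.*

For distributions $p,q$ on $\Sigma$, the probe $\mathrm{Heavy}(p,q)$ draws $v\sim p$ and then $\lceil1/(dq(v))\rceil$ further samples. If none of them equals $v$, it halts. Otherwise it applies Persist to the mean test for the indicator of $v$, with $\tau=q(v)$. Write $h(p,q)=p(\{v:p(v)>dq(v)\})$.

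**Lemma 14.** *If $p=q$, then $\mathrm{Heavy}(p,q)$ has expected cost $O(1)$. In general, it diverges with probability at least $h(p,q)/4$.*

We prove Lemma 14 in Section 3.1, after analyzing the algorithm.

> **Algorithm 1.** Set $\gamma=\epsilon/(2c^*n)$. Apply Lemma 11 to the following probes. Each probe in Steps 1 and 2 first draws its own $x\sim\pi$ and uniform $i\in[n]$.
>
> 1. For each integer $j\ge0$ with $\theta_j:=2^j\gamma/4\le1+\log d$, take $6\cdot2^j$ copies of $\mathrm{Persist}(\mathrm{Trunc}(\pi_{x,i},\mu_{x,i},d,\theta_j))$.
> 2. Take $\lceil24\log(1/\eta)/\gamma\rceil$ copies of $\mathrm{Heavy}(\pi_{x,i},\mu_{x,i})$.
> 3. Take six copies of $\mathrm{Persist}(\mathrm{Trunc}(\rho_\pi,\rho,\eta^{-n},\epsilon/2))$.

*Proof of Theorem 3.* Suppose $\pi=\mu$. Step 1 uses $O(\log(d/\gamma))$ values of $j$, each with expected cost $O(2^j\sqrt d/\theta_j)=O(\sqrt d/\gamma)$. Step 2 has expected cost $O(\log(1/\eta)/\gamma)$. Step 3 has expected cost $O((\sqrt k+n\log(1/\eta))/\epsilon)$. The sum is within the claimed bound.

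Now suppose $\mathrm{KL}(\pi\|\mu)\ge\epsilon$. We show that the divergence probabilities sum to at least $3$.

We have $\rho_\pi(a)/\rho(a)=\mathbb E_{\mu_a}[\pi/\mu]\le\eta^{-n}$ for all $a$, so $D_{\eta^{-n}}(\rho_\pi\|\rho)=\mathrm{KL}(\rho_\pi\|\rho)$. If this is at least $\epsilon/2$, each probe in Step 3 diverges with probability at least $1/2$, and we are done.

Otherwise (1) gives $\mathbb E\,\mathrm{KL}(\pi_{x,i}\|\mu_{x,i})\ge\gamma$. Put $D=D_d(\pi_{x,i}\|\mu_{x,i})$ and $h=h(\pi_{x,i},\mu_{x,i})$. Since $\psi(s,t)\le s\log(1/\eta)$ for $\eta\le t\le s\le1$,
$$\mathrm{KL}(\pi_{x,i}\|\mu_{x,i})\le D+h\log(1/\eta).$$
If $\mathbb Eh\ge\gamma/(2\log(1/\eta))$, then Step 2 suffices by Lemma 14.

In the remaining case, $\mathbb ED\ge\gamma/2$. We always have $D\le1+\log d$, so $D\le\theta_0+\sum_j\theta_j\mathbf 1\{D\ge\theta_j\}$. Taking expectations gives $\sum_j2^j\Pr[D\ge\theta_j]\ge1$. A probe at scale $j$ diverges with probability at least $\frac12\Pr[D\ge\theta_j]$, so Step 1 suffices. ∎

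### 3.1 Rejection by Repeated Symbols

*Proof of Lemma 14.* Let $p=q$. Given $v$, the initial sampling costs at most $2+1/(dq(v))$. The symbol reappears with probability at most $q(v)+1/d$, and the last phase then has expected cost $O(1/q(v))$. The total expected cost is at most
$$\sum_vq(v)\left(2+\frac1{dq(v)}+\Big(q(v)+\frac1d\Big)\frac{O(1)}{q(v)}\right)=O(1).$$

If $p(v)>dq(v)$, then $v$ reappears with probability at least $1-1/e$. Since $d\ge2$, the last phase then diverges with probability at least $1/2$. ∎

## 4 Identity-Testing Along Paths

This section proves Theorem 4. Put $f=\pi/\mu$. For independent $x\sim\pi$ and $y\sim\mu$, let
$$\Lambda=\log\frac{f(x)}{f(y)}\in(-\infty,+\infty].$$

**Proof Overview.** If $\pi$ is far from $\mu$, then $\Lambda$ is noticeably positive with noticeable probability. We join $x$ to $y$ by changing one coordinate at a time, and turn each step into a coin whose bias measures the change in $\log f$. Either one step has a large bias, or the steps combine into a single coin of bias at least $\Lambda/(3n)$.

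To make the first assertion precise, fix $L\ge1$ and define
$$g(u)=\min\{u_+^2,u_+\},\qquad \ell(x)=\Big(\log\frac1{\mu(x)}-L\Big)_+,\qquad\text{where }u_+=\max\{u,0\}.$$

**Lemma 15.** $\mathrm{KL}(\pi\|\mu)\le32\,\mathbb E[\min\{g(\Lambda),L\}]+\mathbb E_\pi[\ell]$.

Next we define the coins. Let $z^j=(y_1,\dots,y_j,x_{j+1},\dots,x_n)$, so that $z^0=x$ and $z^n=y$. If $x_j=y_j$, *edge coin $j$* is a fair sign. Otherwise, put $q=\mu_{z^j,j}$ and repeat the following until there is an output:

- Draw $v\sim\pi_{z^j,j}$.
- If $v=x_j$, output $+1$ with probability $\eta/q(x_j)$.
- If $v=y_j$, output $-1$ with probability $\eta/q(y_j)$.

When $f(z^{j-1})>0$, the two outputs have probabilities proportional to $f(z^{j-1})$ and $f(z^j)$. The coin then has mean
$$\beta_j=\frac{f(z^{j-1})-f(z^j)}{f(z^{j-1})+f(z^j)}.$$

The *path coin* chooses a uniform $j\in[n]$. With probability $2/3$ it outputs one flip of edge coin $j$, and otherwise it outputs the product of two flips. If $\pi=\mu$, each oracle call produces an output with probability $2\eta$. All these coins are then fair and cost $O(1/\eta)$ per flip in expectation.

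Call $(x,y)$ *steep* if some $j$ has $f(z^{j-1})>0$ and $|\beta_j|\ge1/2$. Otherwise call it *gentle*.

**Lemma 16.** *For a gentle pair, the path coin has mean at least $\Lambda/(3n)$. In particular, $\Lambda\le3n$.*

Both lemmas are proved in Section 4.1.

> **Algorithm 2.** Set $L=\log(4d^n/\epsilon)$, and let $C$ be a large absolute constant. Apply Lemma 11 to the following probes. Each probe in Steps 2 and 3 first draws its own $x\sim\pi$ and $y\sim\mu$.
>
> 1. Take six probes that apply Persist to the mean test for $\ell$ under $\pi$, with $\tau=\epsilon/4$.
> 2. Take $\lceil CnL/\epsilon\rceil$ probes that fix a uniform $j\in[n]$ and apply Persist to the bias test at level $1/2$ for edge coin $j$.
> 3. For each integer $s\ge0$ with $u_s:=2^s\sqrt\epsilon/16\le3n$, take $\lceil Cg(u_s)/\epsilon\rceil$ probes that apply Persist to the bias test at level $u_s/(3n)$ for the path coin.

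*Proof of Theorem 4.* Suppose $\pi=\mu$. We have $0\le\ell\le n\log(1/\eta)$. Also $\ell(x)\le e^{-L}/\mu(x)$, so $\mathbb E_\mu\ell\le\epsilon/4$. Hence Step 1 has expected cost $O(n\log(1/\eta)/\epsilon)$. Step 2 has expected cost $O(nL/(\eta\epsilon))$. Step 3 has expected cost
$$O\left(\frac{n^2}{\eta\epsilon}\sum_s\frac{g(u_s)}{u_s^2}\right)=O\left(\frac{n^2}{\eta\epsilon}\sum_s\min\Big\{1,\frac1{u_s}\Big\}\right)=O\left(\frac{n^2}{\eta\epsilon}\log\frac2\epsilon\right).$$
The total is within the claimed bound.

Now suppose $\mathrm{KL}(\pi\|\mu)\ge\epsilon$. By Lemma 15, at least one of the following holds:
$$\mathbb E_\pi\ell\ge\frac\epsilon2,\qquad \Pr[\text{steep}]\ge\frac{\epsilon}{128L},\qquad \mathbb E[g(\Lambda);\,\text{gentle}]\ge\frac\epsilon{128}.$$

In the first case, each probe in Step 1 diverges with probability at least $1/2$. In the second, each probe in Step 2 diverges with probability at least $\epsilon/(256nL)$.

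In the third case, the relations $g(u_0)=\epsilon/256$ and $g(2u)\le4g(u)$ give
$$\sum_sg(u_s)\Pr[\text{gentle},\ \Lambda\ge u_s]\ge\frac{\epsilon}{1024}.$$
By Lemma 16, a probe at scale $s$ diverges with probability at least $\frac12\Pr[\text{gentle},\ \Lambda\ge u_s]$.

Thus in every case the divergence probabilities sum to at least $3$ when $C$ is large. The runs counted here condition only on events of positive probability under $\pi$, so arbitrary oracle answers do not affect these bounds. This proves the theorem.

For the variant in Remark 7, take $L=1+n\log(1/\eta)$. Then $\ell=0$ and Step 1 can be omitted. Steps 2 and 3 use only samples and conditionals of $\mu$. If there are $S$ probes, sampling each $y$ within total variation distance $1/(100S)$ changes the error probability by at most $0.01$. ∎

### 4.1 Proofs of Lemmas 15 and 16

*Proof of Lemma 15.* Write $G=\min\{g(\Lambda),L\}$. We split $\mathrm{KL}(\pi\|\mu)=\mathbb E_\mu[\psi(f,1)]$ according to whether $f\le e^2$.

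Where $f\le e^2$, we have $\psi(f,1)\le(f-1)^2\le14(\sqrt f-1)^2$. Moreover,
$$\mathbb E_\mu(\sqrt f-1)^2=2\big(1-\mathbb E_\mu\sqrt f\big)\le2\,\mathrm{Var}_\mu[\sqrt f].$$
Write the variance using two independent samples, and keep the ordering in which the first has the larger value of $f$. This gives
$$\mathrm{Var}_\mu[\sqrt f]=\mathbb E_{x\sim\pi,\,y\sim\mu}\big[(1-e^{-\Lambda/2})^2;\ \Lambda>0\big]\le\mathbb E\min\{\Lambda_+^2,1\}\le\mathbb EG.$$
So this region contributes at most $28\,\mathbb EG$.

Where $f>e^2$, we have $\psi(f,1)\le f\log f$ and $\log f\le\min\{\log f,L\}+\ell$. Fix such an $x$. By Markov's inequality, $f(y)\le e$ with probability at least $1/2$, and then $\Lambda\ge\frac12\log f(x)\ge1$. Therefore $\min\{\log f(x),L\}\le4\,\mathbb E_yG$. This region contributes at most $4\,\mathbb EG+\mathbb E_\pi\ell$. ∎

*Proof of Lemma 16.* Since $f(x)>0$, induction along a gentle path shows that every $f(z^j)$ is positive. For $|\beta|\le1/2$, we have $\log\frac{1+\beta}{1-\beta}\le2\beta+\beta^2$. Hence
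$$\Lambda=\sum_{j=1}^n\log\frac{1+\beta_j}{1-\beta_j}\le\sum_{j=1}^n(2\beta_j+\beta_j^2).$$
The right side is $3n$ times the mean of the path coin. ∎

## 5 Lower Bounds

This section proves Theorem 5.

**Proof Overview.** We hide many independent parameters in $\pi$, each controlling a perturbation of $\mu$. The General Oracle touches each parameter too rarely to reveal much about it. The perturbations vary slowly along hypercube edges, so each Coordinate Oracle call also reveals little. Finally, the tester does not know whether there are many small perturbations or a few large ones, and this costs a logarithmic factor. We capture all three effects in one game.

**The game.** Fix integers $N,m\ge1$ and reals $\lambda,\kappa>0$. A vector $\theta\in[-1/6,1/6]^N$ is hidden from a randomized player. There are two stages of $m$ rounds each.

1. In the first stage, the player draws i.i.d. sets $A_1,\dots,A_m\subseteq[N]$ from a law with $\Pr[j\in A_t]\le\lambda/m$ for all $j$. In round $t$ it receives, for each $j\in A_t$, an independent sign of mean $\theta_j$.
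2. In each round of the second stage, the player adaptively chooses an index $j$, a distribution $q$ on two points, and a $[-1,1]$-valued function $\phi$ with $\mathrm{Var}_q[\phi]\le\kappa$. It receives a sample from the distribution proportional to $q\cdot(1+\theta_j\phi)$.

Given $\gamma>0$, put $\alpha_i=4^{-i}$ and $\Delta_i=2^i\sqrt\gamma$, so that $\alpha_i\Delta_i^2=\gamma$. Under the prior $\mathcal P_i$, the entries of $\theta$ are independent. Each equals $\Delta_i$ or $-\Delta_i$ with probability $\alpha_i/2$ apiece, and is $0$ otherwise.

**Lemma 17.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose an integer $J\ge1$ satisfies*
$$4^J\le\min\Big\{\frac1{36\gamma},N^{1/4}\Big\},\qquad N\lambda^2\gamma^2\le c_0,\qquad m\kappa\gamma\le c_0J.\tag{2}$$
*Then for every player there is an integer $i\in[J/2,J]$ such that its views under $\theta=0$ and under $\theta\sim\mathcal P_i$ are within total variation distance $0.1$.*

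The proof is in Section 5.2. Under each of these priors, the number of nonzero entries is binomial with mean at least $N^{3/4}$. So, for $N$ above an absolute constant,
$$\Pr_{\theta\sim\mathcal P_i}\big[\|\theta\|_2^2\ge N\gamma/2\big]\ge0.9.\tag{3}$$

We embed the game in the hypercube using the following objects.

**Definition 18.** A *$(K,\kappa)$-gadget* is a fully supported distribution $\nu$ on a hypercube with $\nu(-x)=\nu(x)$, together with odd functions $\phi_1,\dots,\phi_K$ taking values in $[-1,1]$. The support of $\phi_a$ is called *cell $a$*. We require:

- **(G1)** No hypercube edge meets two different cells. In particular, the cells are disjoint.
- **(G2)** Each cell has mass at most $2/K$, and $\mathbb E_\nu[\phi_a^2]\ge1/(40K)$.
- **(G3)** Under $\nu$ conditioned on any edge, each $\phi_a$ has variance at most $\kappa$.

**Lemma 19.** *There are absolute constants $b_0,C_0\ge1$ such that the following exist for all integers $b\ge b_0$ and $1\le K\le e^{b/500}$.*

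*(i) For $\eta\le1/20$, a $(K,C_0\eta/b^2)$-gadget on $b$ bits that is an $\eta$-balanced mixture of $2K$ product distributions. Each $\phi_a$ changes by at most $20/b$ across an edge.*

*(ii) For $\delta\le1/2$, a $(K,C_0\delta/b^2)$-gadget on $2b$ bits that is $(\delta/20)$-balanced and is ATE with constant $C_0b\log(2K)/\delta$.*

The constructions are in Appendix A.2. Below, we pad instances to $n$ coordinates with independent uniform bits, under both $\mu$ and $\pi$. Padding preserves balancedness, ATE, and KL-divergence, and gives the tester no information.

### 5.1 From Testers to Players

**Lemma 20.** *Let $\nu$ be a $(K,\kappa)$-gadget. Suppose $N=hK$ exceeds a large absolute constant and $\epsilon$ is below a small absolute constant. Then the number of calls needed to test $\mu=\nu^{\otimes h}$ is*
$$\Omega\left(\frac1\epsilon\min\Big\{\sqrt N,\ \frac h\kappa\log\min\{1/\epsilon,N\}\Big\}\right).$$

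*Proof.* Index $\theta$ by $(a,j)\in[K]\times[h]$, write $x^{(j)}$ for block $j$, and define
$$\pi_\theta(x)=\prod_{j=1}^h\nu(x^{(j)})\Big(1+\sum_a\theta_{a,j}\phi_a(x^{(j)})\Big).$$
This is a probability distribution because $\nu$ is even and the $\phi_a$ are odd with disjoint supports. Since $\psi(t,1)\ge(t-1)^2/3$ for $|t-1|\le1/2$, (G2) gives
$$\mathrm{KL}(\pi_\theta\|\mu)\ge\frac{\|\theta\|_2^2}{120K}.$$
Set $\gamma=240\epsilon/h$. On the event in (3), the divergence is at least $\epsilon$.

A player with $\lambda=2m/K$ can simulate any $m$-call tester exactly. It prepares $m$ General Oracle answers in the first stage, as follows. It draws $x\sim\mu$ and requests a sign $\sigma$ for every $(a,j)$ such that $x^{(j)}$ lies in cell $a$. It keeps that block with probability $(1+\sigma\phi_a(x^{(j)}))/2$ and negates it otherwise. Blocks outside all cells are unchanged. A point $z$ of cell $a$ then appears in block $j$ with probability
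$$\nu(z)\frac{1+\theta_{a,j}\phi_a(z)}2+\nu(-z)\frac{1-\theta_{a,j}\phi_a(-z)}2=\nu(z)\big(1+\theta_{a,j}\phi_a(z)\big),$$
as required. By (G1) and (G3), each Coordinate Oracle call can be answered with at most one second-stage round.

Take $J=\lfloor\log_4\min\{1/(36\gamma),N^{1/4}\}\rfloor$. If $m$ is at most a sufficiently small constant times the claimed bound, then (2) holds. The tester accepts with probability at least $2/3$ when $\theta=0$. By (3), it accepts with probability at most $1/3+0.1$ under each $\mathcal P_i$ with $i\le J$. This contradicts Lemma 17. ∎

*Proof of Theorem 5.* We first recall the bound $Q=\Omega(n/\epsilon)$ of [BCŠV23], which has a short proof in our range. Let $\mu$ be uniform and $\pi=(1-\beta)\mu+\beta\delta_z$, where $z$ is uniformly random and $\beta=2\epsilon/n$. For large $n$,
$$\mathrm{KL}(\pi\|\mu)\ge\beta(\log(\beta2^n)-1)\ge\epsilon.$$
Runs on $\mu$ and $\pi$ can be coupled to agree until a sample comes from the added atom or a queried edge contains $z$. In $m$ calls this has probability at most $m(\beta+2^{1-n})$, which proves the bound.

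**Part (a).** If $k\le n$, the preceding bound suffices. Otherwise apply Lemma 20 with $h=1$ to gadget (i), taking $b=n$ and $K=\lfloor\min\{k/2,e^{n/500}\}\rfloor$. Since $K\ge n/3$, we have $\log\min\{1/\epsilon,K\}=\Omega(\log(1/\epsilon))$. Also $e^{n/1000}\ge\frac{n^2}\eta\log\frac1\epsilon$ for large $n$. The claim follows.

**Part (b).** Put
$$K=\lceil n^4/\eta^2\rceil,\qquad r=\min\Big\{\frac{c^*}{C_0\log(2K)},\ \frac n{80\eta}\Big\}.$$
Note that $\log K=\Theta(\log n)$. If $r<2\lceil500\log K\rceil$, then $c^*=O(\log^2n)$ and the bound $\Omega(n/\epsilon)$ suffices.

Otherwise use gadget (ii) with $b=\lfloor\min\{r,n\}/2\rfloor\ge500\log K$ and $\delta=b/r$. We have $1/2\ge\delta\ge\min\{1/4,n/(4r)\}\ge20\eta$. So the gadget and its powers are $\eta$-balanced and $c^*$-ATE. With $h=\lfloor n/(2b)\rfloor$, we get $h/\kappa=\Omega(nb/\delta)=\Omega(nr)$ and $\sqrt{hK}\ge n^2/\eta\ge nr$. Lemma 20 gives $Q=\Omega(nr/\epsilon)$, which implies (b).

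**Part (c).** We use one gadget as an address that selects which parameters act on the remaining blocks. Let $(\nu,\phi_1,\dots,\phi_K)$ be gadget (i) on $\lceil n/2\rceil$ bits, with balance parameter $1/20$ and $K=\lfloor(c^*)^3n\log^2n/2\rfloor$.

Let $(\omega,\chi)$ be a $(1,\kappa)$-gadget on $\Theta(c^*)$ bits that is $c^*$-ATE and $(1/40)$-balanced, with $\kappa=O((c^*)^{-2})$. If $b=\lfloor c^*/(2C_0)\rfloor$ is at least $b_0$, gadget (ii) with $\delta=1/2$ provides one. Otherwise take a uniform bit with $\chi(x)=x$ and $\kappa=1$.

Choose $h=\Theta(n/c^*)$ so that $\mu=\nu\otimes\omega^{\otimes h}$ fits in $n$ bits. This is an $\eta$-balanced mixture of $2K\le k$ distributions that are $c^*$-ATE. Define
$$\pi_\theta(y,x)=\mu(y,x)\prod_{j=1}^h\Big(1+\sum_a\theta_{a,j}\,|\phi_a(y)|\,\chi(x^{(j)})\Big).$$
The marginal of $y$ is still $\nu$. Conditioning on $y$ and arguing as in Lemma 20 gives $\mathrm{KL}(\pi_\theta\|\mu)\ge\|\theta\|_2^2/(4800K)$.

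Suppose a tester makes $m=\lfloor c_1c^*n\log n/\epsilon\rfloor$ calls. Set
$$N=hK,\qquad \gamma=\frac{9600\epsilon}h,\qquad \lambda=\frac{2m}K,\qquad J=\lfloor\log_4h^{1/4}\rfloor=\Theta(\log n).$$
Then $N\lambda^2\gamma^2=O(c_1^2)$ and $m\kappa\gamma=O(c_1\log n)$. So (2) holds when $c_1$ is a small constant and $n$ is large. On the event in (3), $\mathrm{KL}(\pi_\theta\|\mu)\ge\epsilon$.

To simulate a General Oracle call, the player draws $(y,x)\sim\mu$. If $y$ lies in cell $a$, it requests signs for $\{a\}\times[h]$ and keeps or negates each block as in Lemma 20, using the function $|\phi_a(y)|\chi$. A Coordinate Oracle call inside $x$ takes at most one second-stage round. Both simulations are exact.

The player answers Coordinate Oracle calls inside $y$ according to $\mu$. We bound the resulting error under $\mathcal P_i$ for $i\in[J/2,J]$. In this range $\alpha_i\le2^{-J}=n^{-\Omega(1)}$ and $\alpha_ih\ge h^{3/4}$. By Chernoff and union bounds, with probability $1-o(1)$ every $a$ has at most $2\alpha_ih$ nonzero entries $\theta_{a,j}$.

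Fix such a $\theta$. An edge inside $y$ meets at most one cell. So the conditional log-odds on that edge under $\pi_\theta$ and $\mu$ differ by at most some $s=O(\alpha_ih\Delta_i/n)$. A shift of at most $s$ in log-odds gives KL-divergence at most $s^2/8$. By the chain rule, the true and simulated transcripts have KL-divergence at most
$$\frac{ms^2}8=O\Big(\frac{m\alpha_ih^2\gamma}{n^2}\Big)=O(\alpha_i\log n)=o(1).$$

By Pinsker's inequality, the player accepts with probability at most $1/3+0.1+o(1)$ under each such $\mathcal P_i$. When $\theta=0$, the simulation is exact and the player accepts with probability at least $2/3$. This contradicts Lemma 17. ∎

### 5.2 Proof of Lemma 17

All probabilities below are under $\theta=0$. Number the rounds $1,\dots,2m$. Let $T_j$ be the number of second-stage rounds spent on $j$, so that $\sum_jT_j=m$.

**Likelihood ratios.** For $|s|\le1/6$, let $Z_{j,t}(s)$ be the likelihood ratio of $\theta_j=s$ against $\theta_j=0$ after $t$ rounds. A first-stage sign $\sigma$ multiplies it by $1+s\sigma$. A second-stage answer $z$ multiplies it by
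$$\frac{1+s\phi(z)}{1+s\bar\phi}=1+\frac{s\,\xi}{1+s\bar\phi},\qquad\text{where }\bar\phi=\mathbb E_q\phi,\quad\xi=\phi(z)-\bar\phi.$$
Every factor lies in $(0,2)$. Given the past, $\xi$ has mean $0$ and variance at most $\kappa$.

Fix $1\le i\le J$ and write $\alpha,\Delta$ for $\alpha_i,\Delta_i$. Put $W_{j,t}=\frac12(Z_{j,t}(\Delta)+Z_{j,t}(-\Delta))$. The likelihood ratio of the whole view under $\mathcal P_i$ is
$$M=\prod_j\big(1+\alpha(W_{j,2m}-1)\big).$$

We *flag* $j$ the first time that $Z_{j,t}(\Delta)$ or $Z_{j,t}(-\Delta)$ exceeds $e^2$. Let $\widetilde W_j\le2e^2$ be the final value of the martingale $W_{j,t}$ stopped at that time. Define
$$V_i=\alpha^2\sum_j\mathbb E(\widetilde W_j-1)^2,\qquad F_i=\alpha\sum_j\Pr[j\text{ is flagged}].$$

For unflagged indices, use $\log(1+v)\ge v-v^2$, valid for $v\ge-1/2$. Each flagged index contributes at least $\log(1-\alpha)\ge\alpha(\widetilde W_j-1)-16\alpha$ to $\log M$. Therefore
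$$\log M\ge\alpha\sum_j(\widetilde W_j-1)-\alpha^2\sum_j(\widetilde W_j-1)^2-16\alpha\cdot\#\{\text{flagged indices}\}.$$
Given the past and the player's current choice, the increments for distinct indices are independent with mean zero. So the variables $\widetilde W_j-1$ are centered and uncorrelated. The total variation distance between the two views is thus
$$\mathbb E(1-M)_+\le\mathbb E(-\log M)_+\le\sqrt{V_i}+V_i+16F_i.\tag{4}$$

**Bounding $V_i$.** Let $p_j=\Pr[j\in A_1]$. Then $\mathbb E[Z_{j,m}(s)Z_{j,m}(s')]=(1+p_jss')^m$. By (2), $\lambda\Delta^2=\lambda\gamma/\alpha\le1$. Hence
$$\mathbb E(W_{j,m}-1)^2\le\cosh(\lambda\Delta^2)-1\le\lambda^2\Delta^4.$$
Stopping can only decrease this second moment. Until $j$ is flagged, each second-stage increment of $W_{j,t}$ has size $O(\Delta|\xi|)$. It follows that
$$V_i\le N\lambda^2\gamma^2+O(\alpha_i\,m\kappa\gamma).\tag{5}$$

**Bounding $F_i$.** We control all scales using two variables that do not depend on $i$. Let $U_j$ be the largest absolute partial sum of the first-stage signs for $j$. For each integer $r\ge0$, let $S_j^{(r)}$ be the largest absolute partial sum of $(-\bar\phi)^r\xi$ over the second-stage rounds spent on $j$. Put $S_j=\sum_r2^{-r}S_j^{(r)}$. Doob's and Minkowski's inequalities give $\mathbb ES_j^2\le16\kappa\,\mathbb ET_j$.

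Using $\log(1+v)\le v$ and expanding $1/(1+s\bar\phi)$ as a geometric series, we get
$$\log Z_{j,t}(s)\le|s|(U_j+S_j).$$
So a flagged index has $U_j\ge1/\Delta$ or $S_j\ge1/\Delta$.

The sum underlying $U_j$ has independent centered terms bounded by $1$, with total variance at most $\lambda$. For $u\ge6$, the maximal form of Bennett's inequality, followed by Bernoulli's inequality, gives
$$\Pr[U_j\ge u]\le2(1+u/\lambda)^{-u/2}\le2(6\lambda/u^2)^3.$$
Taking $u=1/\Delta$, these events contribute to $F_i$ at most
$$432\,\alpha N\lambda^3\Delta^6=432\,\frac{(N\lambda^2\gamma^2)^{3/2}}{\alpha^2\sqrt N}\le432\,c_0^{3/2}.\tag{6}$$

For the events involving $S_j$, we sum over the scales. Since $\alpha_i=\gamma\Delta_i^{-2}$ and the numbers $\Delta_i^{-2}$ form a geometric sequence,
$$\sum_{i=1}^J\alpha_i\sum_j\Pr[S_j\ge\Delta_i^{-1}]\le\frac43\gamma\sum_j\mathbb ES_j^2=O(m\kappa\gamma).\tag{7}$$

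By (2) and (5)–(7), $\sum_{i=1}^J(V_i+F_i)=O(c_0J)$. Hence some $i\in[J/2,J]$ has $V_i+F_i=O(c_0)$. For small $c_0$, the bound (4) is then at most $0.1$. ∎

## A Deferred Proofs

### A.1 Proof of Lemma 13

Put $\tau=\theta/5$ and $w(v)=q(v)+\tau/r$. Define
$$X_v=\frac{(p(v)-q(v))^2}{w(v)},\qquad X=\sum_vX_v,\qquad Y(v)=\min\Big\{\log\frac{w(v)}{q(v)},\ \log R\Big\}.$$
Then $0\le Y\le\log R$ and $\mathbb E_qY\le\sum_v(w(v)-q(v))=\tau$. We claim that
$$D_R(p\|q)\le2X+\mathbb E_pY+\tau.\tag{8}$$

Fix $v$ with $p(v)\le Rq(v)$, and drop the argument $v$. If $w\le Rq$, then
$$\psi(p,q)=\psi(p,w)+pY-\frac\tau r\le2X_v+pY+\frac\tau r,$$
because $\psi(p,w)\le(p-w)^2/w\le2X_v+2\tau/r$. If $w>Rq$, then $q\le\tau/r$, and so $\psi(p,q)\le p\log R+q\le pY+\tau/r$. Summing over $v$ proves (8).

Thus $D_R(p\|q)\ge\theta$ forces $\mathbb E_pY\ge2\tau$ or $X\ge\tau$. The mean test detects the first case with $O(1+(\log R)/\tau)$ samples.

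For the second case, put $m=A\sqrt r/\tau$ with $A=640$, and draw a Poisson number of samples with mean $m$. The counts $N_v$ are independent Poisson variables with means $mp(v)$. Let
$$\widehat X=\sum_v\frac{(N_v-mq(v))^2-N_v}{m^2w(v)}.$$
The Poisson moment formulas give $\mathbb E\widehat X=X$ and
$$\mathrm{Var}\,\widehat X=\frac2{m^2}\sum_v\frac{p(v)^2}{w(v)^2}+\frac4m\sum_v\frac{p(v)}{w(v)}X_v.$$
Since $p(v)/w(v)\le1+\sqrt{X_vr/\tau}$,
$$\mathrm{Var}\,\widehat X\le\frac{4(\tau^2+\tau X)}{A^2}+\frac{4(\tau X+\tau^{1/2}X^{3/2})}{A}\le\frac{16}A\max\{X,\tau\}^2.$$
By Chebyshev's inequality, the event $\widehat X\ge\tau/2$ has probability at most $0.1$ when $X=0$, and at least $0.9$ when $X\ge\tau$. The test Trunc alarms if this event occurs or the mean test alarms. ∎

### A.2 Proof of Lemma 19

Throughout, $b_0$ is a sufficiently large constant. Choose $w_1,\dots,w_K\in\{\pm1\}^b$ with $|\langle w_a,w_{a'}\rangle|\le b/10$ for $a\ne a'$. They exist because, by Hoeffding's inequality, a random choice fails with probability at most $K^2e^{-b/200}<1$. Put
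$$r_a(x)=\frac{\langle w_a,x\rangle}b,\qquad \phi_a(x)=\mathrm{sign}(r_a(x))\cdot\min\big\{1,\ 10(|r_a(x)|-0.7)_+\big\}.$$
These functions are odd, and $\phi_a$ changes by at most $20/b$ across an edge.

For $a\ne a'$, we have $|r_a|+|r_{a'}|\le\max_\pm\|w_a\pm w_{a'}\|_1/b\le1.1$. So both endpoints of an edge meeting cell $a$ satisfy
$$|r_a|\ge0.65,\qquad |r_{a'}|\le0.45\quad\text{for all }a'\ne a.\tag{9}$$
This gives (G1) for both constructions.

**Construction (i).** Choose one of the $2K$ centers $\pm w_a$ uniformly, and flip each bit independently with probability $\eta$. The resulting $\nu$ is an even mixture of $\eta$-balanced product distributions, and so is $\eta$-balanced.

If the center is $\pm w_a$, then $|\mathbb Er_a|\ge0.9$, so $|\phi_a|=1$ with probability at least $1/2$. For any other center, $|\mathbb Er_a|\le0.1$, so cell $a$ has probability at most $2e^{-0.18b}\le1/K$. This proves (G2).

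For (G3), let the edge $\{x,x'\}$ meet cell $a$. By symmetry, assume that $r_a>0$ on it and that $x'$ is the endpoint farther from $w_a$. By (9), every other center is at least $b/10$ farther from $x'$ than $w_a$ is. The other centers therefore contribute to $\nu(x')$ at most $2K\cdot19^{-b/10}\le1$ times what $w_a$ contributes. Hence $\nu(x')\le\frac{2\eta}{1-\eta}\nu(x)\le3\eta\,\nu(x)$, and the conditional variance of $\phi_a$ is at most $3\eta(20/b)^2$.

**Construction (ii).** Choose $a\in[K]$ and $t\in[-0.9,0.9]$ uniformly and independently. Draw independent signs $x_1,\dots,x_b$ with $\mathbb Ex_i=tw_{a,i}$. Obtain $x_i'$ from $x_i$ by an independent flip with probability $\delta$. Let $\nu_{a,t}$ be the law of $(x,x')$ given $(a,t)$, and let $\nu$ be its unconditional law, which is even. The functions $\phi_a$ are applied to $x$.

Under $\nu_{a,t}$, the pairs $(x_i,x_i')$ are independent, and each value of a pair has probability at least $\delta/20$. So $\nu$ is $(\delta/20)$-balanced.

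The upper bound in (G2) follows as before. For the lower bound, $|t|\ge0.85$ has probability $1/18$. Given this event and the index $a$, we have $|\phi_a|=1$ with probability at least $1/2$.

On an edge in direction $x_i'$, every $\phi_a$ is constant. On an edge in direction $x_i$, the endpoint with $x_i\ne x_i'$ has conditional probability at most $19\delta/(1-\delta)\le38\delta$ under every $\nu_{a,t}$, and hence under $\nu$. This proves (G3).

It remains to prove ATE. We treat first the components and then the mixture.

*The components are $O(1/\delta)$-ATE.* By Fact 9, it suffices to consider one pair $(x_i,x_i')$. The variables $x_i$ and $x_ix_i'$ are independent, so
$$\mathrm{Ent}[f]\le\mathbb E\,\mathrm{Ent}[f\mid x_i]+\mathbb E\,\mathrm{Ent}[f\mid x_ix_i'].$$
The first term is at most $\mathcal L[f]$. Let $\Gamma$ be the sum of $(\sqrt{f(z)}-\sqrt{f(z')})^2$ over the four edges $\{z,z'\}$ of the square. Conditioning on $x_ix_i'$ leaves two opposite corners, each with probability at least $1/20$. So Fact 9 and the triangle inequality bound the second term by $O(\Gamma)$. Since every corner has mass at least $\delta/20$, Fact 9 also gives $\mathcal L[f]\ge\delta\Gamma/40$. This proves the claim.

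*The mixture.* By continuity, assume $f>0$. Put
$$F_a(t)=\mathbb E_{\nu_{a,t}}f,\qquad g_a=\sqrt{F_a},\qquad I=\mathbb E_{a,t}\,\mathrm{Ent}_{\nu_{a,t}}[f].$$
By Lemma 8 and the bound for the components,
$$\mathrm{Ent}_\nu[f]=I+\mathrm{Ent}_{a,t}[F_a(t)],\qquad I\le O(1/\delta)\,\mathcal L_\nu[f].\tag{10}$$

Differentiating gives $F_a'(t)=\mathbb E_{\nu_{a,t}}[fS]$, where
$$S=\sum_{i=1}^b\frac{w_{a,i}x_i}{1+tw_{a,i}x_i}.$$
Under $\nu_{a,t}$, the summands are independent, centered, and bounded by $10$ in absolute value. Hoeffding's lemma gives $\log\mathbb Ee^{sS}\le50bs^2$. The variational formula for entropy then gives, for all real $s$,
$$sF_a'(t)\le\mathrm{Ent}_{\nu_{a,t}}[f]+50bs^2F_a(t).$$
Optimizing over $s$ yields $g_a'(t)^2\le50b\,\mathrm{Ent}_{\nu_{a,t}}[f]$. Hence $\mathbb E_{a,t}[g_a'(t)^2]\le50bI$.

Put $\bar F_a=\mathbb E_tF_a(t)$, so that
$$\mathrm{Ent}_{a,t}[F_a(t)]=\mathbb E_a\mathrm{Ent}_t[g_a^2]+\mathrm{Ent}_a[\bar F_a].$$
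The standard Gaussian satisfies $\mathrm{Ent}[g^2]\le2\,\mathbb E[(g')^2]$ [Gro75]. The uniform law on $[-0.9,0.9]$ is a $1$-Lipschitz image of the Gaussian, so it satisfies the same inequality. The first term is therefore $O(bI)$.

For the second term, note that $g_a(0)$ does not depend on $a$, and that $\sqrt{\bar F_a}$ lies in the range of $g_a$. Thus
$$\mathrm{Var}_a\Big[\sqrt{\bar F_a}\Big]\le\mathbb E_a\Big(\int_{-0.9}^{0.9}|g_a'(t)|\,dt\Big)^2\le4\,\mathbb E_{a,t}[g_a'(t)^2]=O(bI).$$
By Fact 9, $\mathrm{Ent}_a[\bar F_a]=O(bI\log(2K))$. Substituting into (10) gives $\mathrm{Ent}_\nu[f]\le O(b\log(2K)/\delta)\,\mathcal L_\nu[f]$. ∎
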